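# The Optimal Distortion of Nonlinear Fusion for Joint Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint manifold concatenates the views that $J$ sensors have of one $K$-dimensional parameter. We ask how many coordinates are needed to represent its distances when the sensors almost agree and the fusion map may be nonlinear and tailored to the manifold. For $K\ge3$ we find the worst-case answer to within one sensor. If each sensor's displacement differs from the mean displacement by at most a fraction $\delta$, then the optimal distortion $D$ in $\mathbb R^M$, for $K\le M\le JK$, satisfies $D^2=1+\delta^2(1-M/JK)$ up to an error $2\delta^2/J$. Thus any fixed improvement on averaging costs a number of coordinates linear in $J$. The proof also gives exact results on metric dimension reduction. Every nonincreasing sequence in $[1,\sqrt2]$ is the sequence of optimal distortions in $\mathbb R^3,\mathbb R^4,\dots$ of some Lipschitz graph over the cube $[0,1]^3$. In particular, a set in $\mathbb R^N$ can be arbitrarily close to flat and yet embed no better in $\mathbb R^{N-1}$ than in $\mathbb R^3$.

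## 1 Introduction

When many sensors observe an event with few degrees of freedom, their readings are highly redundant. Davenport, Hegde, Duarte and Baraniuk [1] model this with the *joint manifold*
$$\mathcal M^*=\{(p_1,\psi_2(p_1),\dots,\psi_J(p_1)):p_1\in\mathcal M_1\}.$$
Here the $\mathcal M_j$ are $K$-dimensional component manifolds, and the homeomorphisms $\psi_j:\mathcal M_1\to\mathcal M_j$ align them. They propose to fuse the data by adding random projections of the readings, with a number of measurements logarithmic in $J$.

That count relies on the reach of $\mathcal M^*$ being at least the smallest reach of a component [1, Theorem 2.2]. This needs an assumption on the alignments: a cube has infinite reach, but the graph of a non-affine diffeomorphism of the cube does not. One might still expect that only the linear method is at fault. If the alignments are nearly isometric, then $\mathcal M^*$ has essentially the covering numbers of one rescaled component, at every location and scale. Can a nonlinear map, designed with full knowledge of $\mathcal M^*$, represent it accurately in few dimensions?

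We show that it cannot once $K\ge3$. In the worst case, every map into $\mathbb R^M$ is matched by a fixed linear rule with at most $M+K$ coordinates, which forwards some readings and averages the rest. This holds when all components are the same cube and the alignments are arbitrarily close to the identity in the Lipschitz norm. The lower bound comes from a family of Lipschitz graphs whose optimal distortion can be computed exactly in every target dimension.

Earlier work on manifolds gives upper bounds for linear maps in terms of volume and reach [2, 3]. Iwen, Schmidt and Tavakoli [4] give lower bounds for nonlinear maps through Gaussian widths and covering numbers; for the manifolds considered here these bounds are $O(K)$, whatever $J$ is. Lang and Plaut [5] asked whether every doubling subset of Hilbert space has a bi-Lipschitz embedding in finite dimension. Distortion $1+\epsilon$ is possible if distances are first raised to a power less than one [6, 7].

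The closest work is OpenAI's recent negative answer to the Lang–Plaut question [8]. We take from it the use of crossing narrow and wide strips that recur at small scales, and the lexicographic choice of an extremal derivative. Our Lemma 3.2 adapts that argument. The proof in [8] ends with a packing contradiction that excludes every finite distortion, so it does not address sets that are already bi-Lipschitz to a cube. The new steps here are to realize the strips as separate layers of one graph with prescribed slopes, and to replace packing by a three-layer topological argument that loses nothing in distortion or dimension. The use of the Borsuk–Ulam theorem for lower bounds is familiar from the theory of widths [9, 10], and it has been applied before to discontinuous maps [11].

Section 2 defines the joint manifolds we study and relates them to Lipschitz graphs. Section 3 constructs the extremal graphs and computes their distortion. Section 4 applies this to fusion, and Section 5 discusses what remains open.

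## 2 Coherent joint manifolds

Throughout, $\|\cdot\|$ is the Euclidean or Hilbert norm (the Frobenius norm for matrices), and $\Theta=[0,1]^K$.

**Definition 2.1.** A set $X$ *embeds with distortion $D$* in a normed space $(Y,|\cdot|)$ if some map $g:X\to Y$ satisfies
$$\|p-q\|\le|g(p)-g(q)|\le D\|p-q\|\qquad(p,q\in X).$$
We write $c_M(X)$ for the infimum of such $D$ when $Y$ is Euclidean $\mathbb R^M$.

To isolate the effect of the alignments, we take every component to be $\Theta$, so that $\mathcal M^*\subset\mathbb R^{JK}$. Curved components return in Corollary 4.1. For $p\in\mathcal M^*$ let $\bar p=J^{-1}\sum_jp_j$.

**Definition 2.2.** Let $0<\delta<1$. The joint manifold $\mathcal M^*$ is **$\delta$-coherent** if
$$\|(p_j-q_j)-(\bar p-\bar q)\|\le\delta\|\bar p-\bar q\|\qquad(p,q\in\mathcal M^*,\ 1\le j\le J).$$

This is a symmetric way of saying that the alignments are close to the identity. By the triangle inequality, it makes each $\psi_j-\mathrm{id}$ Lipschitz with constant $2\delta/(1-\delta)$. Conversely, if these maps are $\epsilon$-Lipschitz with $\epsilon<1/3$, then $\mathcal M^*$ is $2\epsilon/(1-\epsilon)$-coherent.

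There is a simple linear way to fuse coherent data.

**Proposition 2.1.** *If $\mathcal M^*$ is $\delta$-coherent and $1\le k\le J$, then*
$$c_{kK}(\mathcal M^*)^2\le1+\delta^2\Big(1-\frac{k-1}J\Big).$$

*Proof.* Let $\Phi p=(\sqrt J\,\bar p,\ p_1-\bar p,\dots,p_{k-1}-\bar p)$. For $\Delta=p-q$ we have
$$\|\Delta\|^2=J\|\bar\Delta\|^2+\sum_j\|\Delta_j-\bar\Delta\|^2.\tag{1}$$
Hence $0\le\|\Delta\|^2-\|\Phi\Delta\|^2\le(J-k+1)\delta^2\|\bar\Delta\|^2$. Since $J\|\bar\Delta\|^2\le\|\Phi\Delta\|^2$, a multiple of $\Phi$ is the required map. ∎

The map $\Phi$ has the additive form $\sum_j\Phi_jp_j$ used in [1], and it does not depend on the alignments. To show that it is nearly optimal, we view $\mathcal M^*$ as a graph over the mean reading.

**Definition 2.3.** Let $H$ be $\mathbb R^n$ or $\ell_2$. A **slope set** is a nonempty closed bounded convex set $C\subset H$ with $C=-C$. A map $f:\mathbb R^K\to H$ is **$C$-Lipschitz** if $f(\theta)-f(\theta')\in\|\theta-\theta'\|\,C$ for all $\theta,\theta'$. Its graph is $\Gamma_f=\{(\theta,f(\theta)):\theta\in\Theta\}\subset\mathbb R^K\oplus H$.

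A locally $C$-Lipschitz map is $C$-Lipschitz, as one sees by subdividing a segment and using convexity. The slope set that describes coherence is
$$C_J=\Big\{u\in(\mathbb R^K)^J:\ \sum_ju_j=0,\ \ \|u_j\|\le\delta/\sqrt J\text{ for all }j\Big\}.$$
It lies in the ball of radius $\delta$.

**Proposition 2.2.** *Let $f$ be $C_J$-Lipschitz with support in the interior of $\Theta$. Then $\sqrt J\,\Gamma_f$ is isometric to a $\delta$-coherent joint manifold. If $f$ is smooth, the alignments are diffeomorphisms.*

*Proof.* The map $\varphi_j=\mathrm{id}+\sqrt Jf_j$ differs from the identity by a contraction. It is therefore a homeomorphism of $\mathbb R^K$, and a diffeomorphism if $f$ is smooth. It fixes every point outside $\Theta$, so it maps $\Theta$ onto itself. The alignments $\psi_j=\varphi_j\circ\varphi_1^{-1}$ give the joint manifold of points $p=(\varphi_j(\theta))_j$, and $\bar p=\theta$. Coherence follows from the definition of $C_J$, and the isometry follows from (1). ∎

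## 3 Lipschitz graphs under nonlinear maps

In this section $K\ge3$. For each slope set $C$ we construct one map $f_C$, independent of the target space, and then determine what any embedding of its graph must do.

### 3.1 Construction

Write $\theta=(w,z)\in\mathbb R^{K-1}\times\mathbb R$ and call $z$ the height. A *plate* is a set $Q\times\{z\}$, where $Q\subset\mathbb R^{K-1}$ is a compact axis-parallel box with nonempty interior. Fix a countable dense set $C_0\subset C$.

A *pattern* is specified by positive integers $m,W,T$ with $3m\mid W$, a rational $\gamma\in(0,1/2)$, and labels $v'_0,\dots,v'_{m-1}\in C_0$. Put $\Lambda=mT(W+2)$. The pattern has the *base* $[0,\Lambda]^{K-1}\times\{0\}$ and the following *raised plates*, all lying above the base.

- **Strips.** For $0\le i<W/3$, the box $[0,\Lambda]\times[3i,3i+1]\times[0,W]^{K-3}$ at height $3$, with label $v'_{i\bmod m}$.
- **Blocks.** For $0\le l<mT$, the cube $l(W+2)e_1+[0,W]^{K-1}$ at each of the heights $1$ and $5$, with label $v'_{l\bmod m}$.

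Thus every strip passes between two blocks of every label. For a raised plate $P$ with label $v_P$, set
$$\rho_P(\theta)=\min\{1-2\gamma,\ (1-\gamma-\operatorname{dist}(\theta,P))_+\},\qquad\phi=\sum_P\rho_Pv_P.$$
Each $\rho_P$ is $1$-Lipschitz, equals $1-2\gamma$ near $P$, and is supported in $\{z\ge\gamma\}$. Distinct raised plates are at distance at least $2$, so these supports are disjoint.

A *copy* of the pattern with origin $o$ and scale $r$ is its image under $\theta\mapsto o+r\theta$. It is *attached* to a plate if its base lies in that plate.

**Lemma 3.1.** *There are a $C$-Lipschitz map $f_C$, supported in the interior of $\Theta$, and a nonempty family $\mathcal P$ of plates in $\Theta$, with the following properties. The map $f_C$ is constant on each plate of $\mathcal P$. Given a pattern, a plate $P\in\mathcal P$ and a relative interior point $\theta_0\in P$, there are copies of the pattern attached to $P$, of arbitrarily small scale $r$, such that:*

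1. *every point of the base is within $\sqrt K(\Lambda+2)r$ of $\theta_0$;*
2. *the raised plates belong to $\mathcal P$;*
3. *on a raised plate with label $v$, the value of $f_C$ is $f_C(\theta_0)+r(1-2\gamma)v$.*

*Proof.* List the countably many patterns so that each appears infinitely often. Let $U=(1/4,3/4)^K$. We construct $C$-Lipschitz maps $f_n$ supported in $U$, and increasing finite families $\mathcal P_n$ of disjoint plates in $U$, such that $f_n$ is constant near each plate of $\mathcal P_n$. Start with $f_0=0$ and one plate.

At step $n$, choose $r\le2^{-n}$ so small that the open $6r$-neighborhoods of the plates of $\mathcal P_{n-1}$ are disjoint, lie in $U$, and carry constant values of $f_{n-1}$. To each plate $Q\times\{z\}\in\mathcal P_{n-1}$ attach all copies of the $n$th pattern that have scale $r$, origin in $r(\Lambda+2)\mathbb Z^{K-1}\times\{z\}$, and base inside the plate. For each copy, add $r\phi((\cdot-o)/r)$ to $f_{n-1}$ and add its raised plates to $\mathcal P_{n-1}$. This defines $f_n$ and $\mathcal P_n$.

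The new bumps have disjoint compact supports. These lie in the chosen neighborhoods and miss the old plates. So near each point, $f_n$ equals either $f_{n-1}$ or a constant plus one bump. It is therefore $C$-Lipschitz, and it is constant near all old and new plates.

The $f_n$ converge uniformly to a $C$-Lipschitz map $f_C$, which agrees with $f_n$ on the plates of $\mathcal P_n$. Put $\mathcal P=\bigcup_n\mathcal P_n$. At any sufficiently late step that uses the given pattern, a lattice cell containing $\theta_0$ lies inside $P$. The copy on this cell has properties 1–3. ∎

### 3.2 Rigidity

An embedding of the graph could position each strip according to the blocks it passes, and each block according to the strips. The next lemma shows that in some copies it does neither: the position of a plate depends only on its own label and height.

**Lemma 3.2.** *Suppose that $\Gamma_{f_C}$ embeds with distortion $D$ in an $M$-dimensional normed space $Y$, and let $V\subset C$ be finite. Then there are a quotient $Y'$ of $Y$ of dimension $M-K+1$ and maps $a,b_1,b_5:V\to Y'$ such that, for all $u,v\in V$ and $z\in\{1,5\}$,*
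$$4+\|u-v\|^2\le|a(u)-b_z(v)|^2\le D^2(4+\|u-v\|^2),\tag{2}$$
$$z^2+\|v\|^2\le|b_z(v)|^2\le D^2(z^2+\|v\|^2).\tag{3}$$

*Proof.* Regard the embedding as a map $g:\Theta\to Y$. Identify $Y$ with $\mathbb R^M$, and let $L$ be a Lipschitz constant of $g$ for the Euclidean norm.

*An extremal derivative.* By Rademacher's theorem, the restriction of $g$ to a plate is differentiable almost everywhere. Let $\mathcal A\subset\mathbb R^{M\times(K-1)}$ be the closure of the set of its derivatives at relative interior points, over all plates in $\mathcal P$. This set is nonempty and compact. Put $\alpha=\max_{X\in\mathcal A}\|Xe_1\|$. Among the maximizers choose $A$ with $\|A\|$ largest.

The only probability measure $\mu$ on $\mathcal A$ with mean $A$ is the point mass at $A$. Indeed,
$$\int\|Xe_1-Ae_1\|^2\,d\mu=\int\|Xe_1\|^2\,d\mu-\alpha^2\le0.$$
So $\mu$-almost every $X$ is a maximizer, and then $\int\|X-A\|^2d\mu=\int\|X\|^2d\mu-\|A\|^2\le0$. By weak compactness, there is a function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that every probability measure $\mu$ on $\mathcal A$ satisfies
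$$\Big\|\int X\,d\mu-A\Big\|\le t\quad\Longrightarrow\quad\int\|X-A\|\,d\mu\le\omega(t).\tag{4}$$

*Choice of a copy.* Write $V=\{v_0,\dots,v_{m-1}\}$. Fix an integer $n\ge1$, and put $\eta=1/n$ and $s=3m(2n+1)$. Choose $\gamma$ and labels with $\|(1-2\gamma)v'_i-v_i\|\le\eta$. We take $W$ to be a large multiple of $s$, and then $T$ large in terms of $W$. The two requirements appear below and do not depend on the copy.

With the pattern fixed, choose a point $\theta_0$ of a plate at which the derivative is within $\eta/(2\sqrt K\Lambda)$ of $A$. Take a copy near $\theta_0$ from Lemma 3.1, and set
$$G(\theta)=\frac{g(o+r\theta)-g(o)}r,\qquad E_z(w)=G(w,z)-Aw.$$
For small $r$, differentiability at $\theta_0$ and property 1 give $\|E_0\|\le\eta$ on $[0,\Lambda]^{K-1}$. Consequently, for $0\le z\le5$, the map $E_z$ is $2L$-Lipschitz and bounded by $c=5L+1$. By property 2, the derivative of $G$ along each raised plate lies in $\mathcal A$ almost everywhere.

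*The strips.* By Fubini's theorem, $G$ is $\alpha$-Lipschitz on almost every line parallel to $e_1$ in a strip. By continuity this holds on every such line. Along it,
$$\|\partial_1E_3\|^2=\|\partial_1G\|^2-\alpha^2-2\langle Ae_1,\partial_1E_3\rangle\le-2\langle Ae_1,\partial_1E_3\rangle,$$
and so $\int_0^\Lambda\|\partial_1E_3\|^2\le4Lc$.

Consider the lines whose remaining coordinates are integers. There are at most $(W+1)^{K-2}$ of them. Divide $[0,\Lambda]$ into $T$ periods of length $m(W+2)$. On some period $I$, the integrals over all these lines sum to at most $4Lc(W+1)^{K-2}/T$. By the Cauchy–Schwarz inequality, the oscillation of $E_3$ over $I$ on each line is at most
$$\big(4Lcm(W+2)^{K-1}/T\big)^{1/2}.$$
We require $T$ to be so large that this is at most $\eta$.

*The blocks.* The blocks within the period $I$ lie over cubes $t_l+[0,W]^{K-1}$, $0\le l<m$. Here $t_l$ is a multiple of $e_1$ and the label is $v'_l$. Let $z\in\{1,5\}$. Integration along coordinate lines shows that the mean of the derivative $\nabla E_z$ over each cube has norm at most $2c\sqrt K/W$. By (4), the mean of $\|\nabla E_z\|$ is at most $\omega(2c\sqrt K/W)$.

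Partition $[0,W]^{K-1}$ into cubes of side $s$. By averaging, one of them, $Q$, satisfies
$$\sum_{l=0}^{m-1}\sum_{z\in\{1,5\}}\frac1{s^{K-1}}\int_{t_l+Q}\|\nabla E_z\|\le2m\,\omega(2c\sqrt K/W).$$
On a cube of fixed side, a $2L$-Lipschitz map whose derivative is small in $L^1$ has small oscillation. Indeed, it is $L^1$-close to a constant by the Poincaré inequality, and hence uniformly close by the Lipschitz bound. We require $W$ to be so large that $E_1$ and $E_5$ have oscillation at most $\eta$ on every $t_l+Q$. This requirement does not involve $T$.

*The crossings.* Write $Q=q+[0,s]^{K-1}$ and put
$$x_i=q+3mn(1,\dots,1)+3ie_2\qquad(0\le i<m).$$
These integer points of $Q$ are at distance at least $n$ from its boundary. For fixed $i$, the points $(x_i+t_l,3)$ lie within the period $I$ on one of the lines considered above, in a strip with label $v'_i$. Define
$$a(v_i)=E_3(x_i+t_0),\qquad b_z(v_l)=E_z(x_0+t_l).$$
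Let $x=x_i+t_l$, $z\in\{1,5\}$, and $h\in\mathbb R^{K-1}$ with $\|h\|\le n$. The oscillation bounds and property 3 give the following increments, each with an error of norm at most $2\eta$.

| Pair of points in the pattern | Increment of $G$ | Rescaled increment of $f_C$ |
|---|---|---|
| $(x,3),\ (x-h,z)$ | $Ah+a(v_i)-b_z(v_l)$ | $v_i-v_l$ |
| $(x,z),\ (x-h,0)$ | $Ah+b_z(v_l)$ | $v_l$ |
| $(x,0),\ (x-h,0)$ | $Ah$ | $0$ |

The vectors $a(v_i)$ and $b_z(v_l)$ are bounded by $c$. Let $n\to\infty$ along a subsequence on which they converge, and keep the same names for the limits. Applying the distortion bounds to the three pairs, we find that for every $h$ the ratios
$$\frac{|Ah+a(u)-b_z(v)|^2}{\|h\|^2+4+\|u-v\|^2},\qquad\frac{|Ah+b_z(v)|^2}{\|h\|^2+z^2+\|v\|^2},\qquad\frac{|Ah|^2}{\|h\|^2}\quad(h\ne0)$$
lie in $[1,D^2]$. The last ratio shows that $A$ has rank $K-1$. Let $Y'=Y/\operatorname{range}A$. Taking the infimum of the numerators over $h$ gives the lower bounds in (2) and (3), and taking $h=0$ gives the upper bounds. ∎

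### 3.3 Distortion

We use two forms of the Borsuk–Ulam theorem [12, Theorem 2.1.1]. First, a continuous odd map $S^d\to\mathbb R^d$ has a zero. Second, if $d+1$ closed sets cover $S^d$, then one of them contains an antipodal pair.

The maps in Lemma 3.2 need not vary continuously with the label. However, a comparison of two Euclidean distances from the same point is linear in that point, so it survives averaging.

**Theorem 3.1.** *Let $C$ be a slope set in the unit ball, let $d\ge0$, and let $\sigma>0$. Suppose that $S\subset C$ is a nonempty compact symmetric set on which $\|u\|\ge\sigma$, and that every continuous odd map $S\to\mathbb R^d$ has a zero. Then*
$$c_{K+d}(\Gamma_{f_C})\ge\sqrt{1+\sigma^2}.$$

*Proof.* Suppose that the graph embeds with distortion $D<\sqrt{1+\sigma^2}\le\sqrt2$. Choose $0<\eta<\sigma$ with
$$D^2(4+4\eta^2)<4+4(\sigma-\eta)^2.$$
Let $V$ consist of $0$ and a finite $\eta/2$-net of $S$. Lemma 3.2 gives maps $a,b_1,b_5$ into a Euclidean space of dimension $d+1$.

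For $u\in S$, give each $v\in V$ a weight proportional to $(\eta-\|u-v\|)_+$, with total weight one. Let $\bar a(u)$, $\bar b_z(u)$ and $\beta(u)$ be the weighted averages of $a$, $b_z$ and $\|a\|^2$. The map
$$\xi(u)=\bar a(u)-\bar a(-u)$$
is continuous and odd.

Suppose that $v,v'\in V$ are within $\eta$ of $u$, and that $v''\in V$ is within $\eta$ of $-u$. By (2) and the choice of $\eta$, we have $\|a(v')-b_z(v)\|<\|a(v'')-b_z(v)\|$. Equivalently,
$$\|a(v')\|^2-\|a(v'')\|^2<2\langle a(v')-a(v''),b_z(v)\rangle.$$
Averaging independently over the three labels gives $\beta(u)-\beta(-u)<2\langle\xi(u),\bar b_z(u)\rangle$. Adding the same inequality for $-u$ and a height $z'$, we obtain
$$\langle\xi(u),\ \bar b_z(u)-\bar b_{z'}(-u)\rangle>0\qquad(u\in S,\ z,z'\in\{1,5\}).\tag{5}$$

Next we separate the two layers of blocks. Put $e=a(0)$. Since $D^2\le2$ and $\|v\|\le1$, inequalities (2) and (3) give
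$$\|b_5(v)\|^2-\|b_5(v)-e\|^2\ge25+\|v\|^2-2(4+\|v\|^2)\ge16,$$
$$\|b_1(v)\|^2-\|b_1(v)-e\|^2\le2(1+\|v\|^2)-(4+\|v\|^2)\le-1.$$
As $\|y\|^2-\|y-e\|^2=2\langle e,y\rangle-\|e\|^2$, it follows that
$$\langle e,\ b_5(v)-b_1(v')\rangle>0\qquad(v,v'\in V).\tag{6}$$
In particular $e\ne0$, so $e^\perp$ has dimension $d$.

By hypothesis, the projection of $\xi$ onto $e^\perp$ vanishes at some $u\in S$. Thus $\xi(u)=te$ for a real $t$. In view of (6), inequality (5) with $(z,z')=(5,1)$ gives $t>0$. With $(z,z')=(1,5)$ it gives $t<0$, a contradiction. ∎

When $C$ is an ellipsoid, coordinate projections attain this bound in every dimension at once.

**Theorem 3.2.** *Let $K\ge3$ and $\sqrt2\ge D_K\ge D_{K+1}\ge\dots\ge1$. There is a Lipschitz graph $\Gamma\subset\ell_2$ over $[0,1]^K$ such that*
$$c_M(\Gamma)=D_M\qquad\text{for every }M\ge K.$$
*If $D_N=1$, then $\Gamma\subset\mathbb R^N$.*

*Proof.* Put $\sigma_d=(D_{K+d}^2-1)^{1/2}$ and $C=\{(\sigma_ix_i)_{i\ge0}:\|x\|\le1\}$. This set is weakly compact, hence closed. Take $\Gamma=\Gamma_{f_C}$.

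Retain $\theta$ and the first $d$ coordinates of $f_C$. The discarded part of an increment has norm at most $\sigma_d\|\theta-\theta'\|$, so $c_{K+d}(\Gamma)\le D_{K+d}$. If $\sigma_d=0$, the discarded coordinates vanish and there is nothing more to prove. Otherwise $C$ contains the sphere of radius $\sigma_d$ in the first $d+1$ coordinates, and Theorem 3.1 gives the reverse inequality. ∎

For example, take $D_3=\dots=D_{N-1}=1+\epsilon$ and $D_N=1$. The resulting graph in $\mathbb R^N$ projects to $\mathbb R^3$ with distortion $1+\epsilon$, and any smaller distortion requires all $N$ dimensions.

If we do not count dimensions, then both the bound $\sqrt2$ and the Euclidean target can be dropped.

**Theorem 3.3.** *For every $D_0>1$ there is a compact subset of $\ell_2$ that embeds in $\mathbb R^3$ with distortion $D_0$, and in no finite-dimensional normed space with smaller distortion.*

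*Proof.* Let $K=3$, and let $C\subset\ell_2$ be the ball of radius $\lambda=(D_0^2-1)^{1/2}$. The projection of $\Gamma_{f_C}$ onto $\Theta$ gives distortion $D_0$.

Suppose that the graph embeds in $Y$ with distortion $D<D_0$. Choose $0<\eta<\lambda$ with $(2D+\eta)^2<4+(2\lambda-\eta)^2$. In any quotient of $Y$, the ball of radius $DD_0$ can be covered by $n$ sets of diameter at most $\eta$, with $n$ independent of the quotient.

Apply Lemma 3.2 to a finite $\eta/2$-net $V$ of the sphere of radius $\lambda$ in $\mathbb R^n$. By (3), we can color each $v\in V$ by one of the $n$ sets containing $b_1(v)$. The closed $\eta/2$-neighborhoods of the color classes cover the sphere, so one of them contains an antipodal pair. Hence there are $v,v'$ of the same color with $\|v-v'\|\ge2\lambda-\eta$. Now (2) gives
$$\sqrt{4+(2\lambda-\eta)^2}\le|a(v)-b_1(v')|\le|a(v)-b_1(v)|+\eta\le2D+\eta,$$
a contradiction. ∎

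Thus a subset of Hilbert space can have a bi-Lipschitz embedding in $\mathbb R^3$ that no finite number of extra dimensions improves.

## 4 Joint manifolds and the limits of dimensionality reduction

We now apply Theorem 3.1 to the slope set $C_J$.

**Theorem 4.1.** *Let $K\ge3$, $J\ge2$ and $0<\delta<1$. There is a $\delta$-coherent joint manifold $\mathcal M^*$ such that, for all $K\le M\le JK$ and $k=\lfloor M/K\rfloor$,*
$$1+\delta^2\Big(1-\frac kJ\Big)\ \le\ c_M(\mathcal M^*)^2\ \le\ 1+\delta^2\Big(1-\frac{k-1}J\Big).$$
*The upper bound holds for every $\delta$-coherent joint manifold. For any $\eta>0$, the alignments can be taken to be smooth diffeomorphisms at the cost of subtracting $\eta$ from the lower bound.*

*Proof.* The upper bound is Proposition 2.1. For the lower bound, apply Proposition 2.2 to $f=f_{C_J}$. We may assume $k<J$. Let
$$S=\{u\in C_J:\ \|u_j\|=\delta/\sqrt J\text{ for at least }J-k\text{ indices }j\}.$$
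This set is compact and symmetric, and $\|u\|^2\ge\delta^2(1-k/J)$ on it. It is nonempty, since the vertices of a centered regular $J$-gon sum to zero. By Theorem 3.1, it suffices to show that each continuous odd map $\xi:S\to\mathbb R^{M-K}$ has a zero. Extend $\xi$ to $\mathbb R^{JK}$ by Tietze's theorem, and replace the extension by its odd part.

The polynomials $P:\mathbb R\to\mathbb R^K$ of degree at most $k$ form a space of dimension $K(k+1)>M$. A nonzero one has at most $k$ roots. On the unit sphere of this space, the $(k+1)$st smallest of $\|P(1)\|,\dots,\|P(J)\|$ is therefore continuous and positive. Let $\tau>0$ be its minimum, and define
$$u_j(P)=\frac\delta{\sqrt J}\,\frac{P(j)}{\max\{\|P(j)\|,\tau\}}.$$
These vectors have norm at most $\delta/\sqrt J$, with equality for at least $J-k$ indices. The map
$$P\mapsto\Big(\sum_ju_j(P),\ \xi(u(P))\Big)\in\mathbb R^M$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At this zero, $u(P)\in S$ and $\xi(u(P))=0$, as required.

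For the last assertion, mollify $f$. This gives smooth $C_J$-Lipschitz maps $f^{(n)}$, supported in the interior of $\Theta$, that converge uniformly to $f$. Embeddings of their graphs with bounded distortion are uniformly Lipschitz as functions on $\Theta$. After translation, the Arzelà–Ascoli theorem gives
$$c_M(\Gamma_f)\le\liminf_nc_M(\Gamma_{f^{(n)}}).$$
Only finitely many $M$ are involved, so we may use $f^{(n)}$ for one large $n$. ∎

In the worst case, then, a distortion $D<\sqrt{1+\delta^2}$ requires
$$M\ge JK\Big(1-\frac{D^2-1}{\delta^2}\Big),$$
and the linear map of Proposition 2.1 uses at most $K$ coordinates more than the best nonlinear map. For instance, let $K=3$ and $J=1000$. The three coordinates of the mean give $D^2\le1+\delta^2$. Reaching $D^2\le1+\delta^2/2$ requires $1500$ coordinates, and $1503$ suffice.

The obstruction is local, so it appears near any isometrically aligned ensemble.

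**Corollary 4.1.** *Let $\mathcal M_1,\dots,\mathcal M_J\subset\mathbb R^N$ be smooth manifolds of dimension $K\ge3$, aligned by Riemannian isometries $\psi_j$. Let $0<\delta<1$ and $\eta>0$. The $\psi_j$ can be modified inside an arbitrarily small ball to diffeomorphisms that change lengths by a factor of at most $\frac{1+\delta}{1-\delta}+\eta$, and whose joint manifold satisfies*
$$c_M(\mathcal M^*)^2\ge1+\delta^2\Big(1-\frac M{JK}\Big)-\eta\qquad(K\le M\le JK).$$

*Proof.* Take a smooth example from Theorem 4.1 with error $\eta/2$, and let $\varphi_j$ be its maps from Proposition 2.2. Put $\varphi_j^r(\theta)=r\varphi_j(\theta/r)$. Choose a local parameterization $\chi_1$ of $\mathcal M_1$ whose derivative at $0$ is an isometry, and put $\chi_j=\psi_j\circ\chi_1$. As $r\to0$, each $\chi_j$ preserves Euclidean distances on $r\Theta$ up to a factor $1+o(1)$.

On $\chi_1(r\Theta)$, replace $\psi_j$ by $\chi_j\circ\varphi_j^r\circ(\varphi_1^r)^{-1}\circ\chi_1^{-1}$. This map agrees with $\psi_j$ near the boundary and changes lengths by a factor of at most $\frac{1+\delta}{1-\delta}+o(1)$. The new joint manifold contains $\{(\chi_j(\varphi_j^r(\theta)))_j:\theta\in r\Theta\}$, which is a rescaled copy of the example up to distortion $1+o(1)$. Take $r$ small. ∎

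Some condition on $K$ is necessary. To show this we include a short argument for curves, which uses the standard device of averaging over several partitions, as in [6].

**Proposition 4.1.** *If $K=1$, every $\delta$-coherent joint manifold satisfies $c_M(\mathcal M^*)\le1+O(M^{-1/4})$, with an absolute implied constant.*

*Proof.* By Proposition 2.1 we may assume that $M$ is large. Let $b\ge2$ be an integer. Parameterize $\mathcal M^*$ by $\bar p$, and extend it beyond its endpoints with the $p_j-\bar p$ constant. After rescaling, $\mathcal M^*=F(I)$, where $I$ is an interval of length less than $1/(b+1)$ and $|s-t|\le\|F(s)-F(t)\|\le2|s-t|$ on $\mathbb R$.

For $0\le i\le b$ and $n\ge0$, let $Z^i_n=\frac i{b+1}+b^{-n}\mathbb Z$. We define $g_i:\bigcup_nZ^i_n\to\mathbb R^{b^3}$ so that it reproduces the distances of $F$ among the $b^3+1$ points of $Z^i_{n+3}$ in each cell of $Z^i_n$. For $n=0$, place the cells one after another. In a cell of level $n+1$, the points of $Z^i_{n+3}$ are already placed isometrically. This partial isometry extends to its $b^3+1$ points of $Z^i_{n+4}$, because their images under $F$ have affine dimension at most $b^3$. Adjacent grid points keep their distances, so $g_i$ extends to a $2$-Lipschitz map on $\mathbb R$.

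Given $s<t$ in $I$, choose $n\ge0$ with $b^{-n-1}\le(b+1)(t-s)<b^{-n}$. The grids $Z^i_n$ are disjoint subsets of $\frac{b^{-n}}{b+1}\mathbb Z$, so at most one of them meets $[s,t]$. For every other $i$, the points $s,t$ lie in one cell. Rounding them to $Z^i_{n+3}$ gives $\|g_i(s)-g_i(t)\|=(1+O(1/b))\|F(s)-F(t)\|$. Hence a multiple of $(g_0,\dots,g_b)$ has distortion $1+O(1/b)$ in dimension $(b+1)b^3$. ∎

## 5 Discussion

For three or more parameters, a shared parameter space and near agreement among the sensors do not make a joint manifold compressible beyond the accuracy of the mean. In the worst case each further block of $K$ coordinates recovers one sensor's share of the missing squared distance, whatever method is used. A guarantee logarithmic in $J$ must therefore use more about the alignments than their Lipschitz constants. Control of the reach and volume of $\mathcal M^*$ itself is one such assumption [2, 3]. Our smooth examples have very small reach, and they say nothing about typical physical data.

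The case $K=2$ remains open. The construction needs one direction along the strips, a second in which their labels vary, and a third in which strips and blocks are stacked. On a surface the two families cannot cross without meeting. We do not know whether Lipschitz graphs over a square embed with distortion $1+\epsilon$ in bounded dimension, as those over an interval do. We also do not know whether Theorem 3.2 holds for arbitrarily large distortions.
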